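\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Paths, cuts, and mergeons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eldridge, Belkin and Wang showed that the cluster tree of a piecewise Lipschitz
graphon can be recovered from one sampled graph by smoothing the adjacency
matrix and then applying single linkage. We give a short proof of this result,
with the same hypotheses, the same algorithm, and the same rate for the
smoothing step. Each single-linkage merge height is witnessed by both a path and
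a cut. The path bounds the graphon's merge height from below, and the cut bounds
it from above. Beyond basic measure theory, we use only Hoeffding's inequality.
\end{abstract}

\section{Introduction}

To prove that a clustering method is consistent, one must compare two objects of
different kinds: a finite tree computed from data, and an ideal tree belonging
to the distribution behind the data. For graphs sampled from a graphon the
comparison looks delicate. The ideal clusters are defined only up to null sets,
and the sample is itself a null set. Moreover, the error is measured at the
worst pair of nodes, so that accuracy on average is not enough.

In this work we revisit the theorem of Eldridge, Belkin and Wang \cite{ebw} that
consistent clustering is nevertheless possible for piecewise Lipschitz graphons.
Their result has two halves. Single linkage turns any entrywise consistent
estimate of the edge probabilities into a consistent clustering
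(Theorem~\ref{thm:linkage}), and a form of neighborhood smoothing supplies such
an estimate (Theorem~\ref{thm:smoothing}). We prove both halves from the
definitions. Leaving aside basic facts about clusters, which we also prove, the
argument takes three short claims where the original takes sixteen.

The savings have three sources. First, we never extract a path from a graphon
cluster. Graphon connectedness means the absence of cuts, so we instead turn a
cut of the sample into a cut of the graphon. This removes the need for an
intermediate graph of small blocks, and for any control on the oscillation of
the true merge heights. Second, we discard one null set at the outset, after
which we can argue about individual points. Third, we view the number of common
neighbors of two nodes as a binomial variable whose parameter is an inner
product in $L^2[0,1]$. The smoothing step can then be analyzed on the graphon
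itself, without the two nested partitions and the matrix estimates of
\cite{ebw}.

\medskip\noindent\textbf{Related work.}
The framework, the algorithm and the consistency theorems are all due to
\cite{ebw}, which contains the only earlier proof of the full result that we
know. Its notion of a cluster builds on Janson's study of connected graphons
\cite{janson}. Its notion of consistency descends from work of Hartigan
\cite{hartigan} and of \cite{ebw15} on densities. The finite facts behind our
first proof are classical: see Carlsson and M\'emoli \cite{cm} for the
description of single linkage by paths and for its stability, and Edmonds and
Fulkerson \cite{ef} for the duality between bottleneck paths and cuts. The last
step of that proof, from merge heights to merge distortion, is as in \cite{ebw}.

\medskip\noindent\textbf{Neighborhood smoothing.}
Our second proof shortens an existing strategy. The estimator originates with
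Zhang, Levina and Zhu \cite{zlz}, as does the device of bounding a squared
distance by substituting nearby nodes into inner products. Deleting a node to
gain independence, and using the Lipschitz condition to pass from mean square to
uniform bounds, are ideas of \cite{ebw}. More recently, Aalipur and Kilby
\cite{ak} have studied essentially the same estimator in order to build
confidence intervals. They also compare its dissimilarity with inner products of
graphon slices. Their bias bounds are sharper, but require identifiability and
separation assumptions which are not made here.

\medskip\noindent\textbf{Miscellany.}
The body of the paper gives definitions and statements, and the appendices give
complete proofs. We write $[n]=\{1,\dots,n\}$ and let $\mu$ be Lebesgue measure.
All subsets of $[0,1]$ are taken to be measurable, and ``essentially'' means
``up to a null set.''

\section{The graphon model}

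A \emph{graphon} is a symmetric measurable function $W:[0,1]^2\to[0,1]$. It
generates a graph on $[n]$ in two stages. A latent sample $S=(x_1,\dots,x_n)$ is
drawn independently and uniformly from $[0,1]$. Given $S$, each pair $i\ne j$ is
then joined, independently, with probability $P_{ij}=W(x_i,x_j)$. We observe
only the adjacency matrix $A$, whose diagonal is zero. Probabilities below refer
to the joint law of $(A,S)$, which is called the label measure in \cite{ebw}.

For a measure preserving map $\varphi:[0,1]\to[0,1]$, put
$W^\varphi(x,y)=W(\varphi(x),\varphi(y))$. Graphons $W_1,W_2$ are \emph{weakly
isomorphic} if $W_1^{\varphi_1}=W_2^{\varphi_2}$ almost everywhere for some such
maps $\varphi_1,\varphi_2$.

\section{The graphon cluster tree}

\noindent\textbf{Connectedness and clusters.}
We state the definitions of \cite{ebw} in the language of cuts.

\begin{defn}[Connectedness]
Let $X\subset[0,1]$ have positive measure. A \emph{$\lambda$-cut} of $X$ is a
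partition of $X$ into sets $Y,Y'$ of positive measure with $W<\lambda$ almost
everywhere on $Y\times Y'$. If there is none, $X$ is \emph{connected at level
$\lambda$}.
\end{defn}

\begin{defn}[Clusters]\label{def:clusters}
Let $\U_\lambda$ consist of the sets of positive measure which are connected at
every level below $\lambda$. A \emph{cluster at level $\lambda$} is a member of
$\U_\lambda$ which is maximal under essential inclusion. Essentially equal
clusters are identified. The clusters at all levels form the \emph{cluster tree}
of $W$.
\end{defn}

We need only the following facts, which are proved in
Appendix~\ref{apx:details}.

\begin{claim}\label{claim:basic}
For every graphon $W$ and every level $\lambda$:
\begin{enumerate}
\item[(a)] Distinct clusters at level $\lambda$ are essentially disjoint. In
particular, there are countably many.
\item[(b)] Each member of $\U_\lambda$ is essentially contained in a cluster at
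level $\lambda$.
\item[(c)] If $I,J$ have positive measure and $W\ge\lambda$ on $I\times J$, then
$I\cup J\in\U_\lambda$.
\end{enumerate}
\end{claim}

\noindent\textbf{Mergeons.}
A \emph{mergeon} of $W$ is a graphon $M$ such that, for each $\lambda\in[0,1]$,
the set $\{M\ge\lambda\}$ is essentially the union of the squares $K\times K$
over the clusters $K$ at level $\lambda$. It is convenient to have a formula.
Fix a representative of each cluster at each rational level, and set
\begin{equation}\label{eq:mergeon}
M_W(x,y)=\sup\{\lambda\in\mathbb Q\cap[0,1]:
\text{some cluster at level $\lambda$ contains $x$ and $y$}\},
\end{equation}
with $\sup\emptyset=0$. A number is determined by the rationals below it, so
every mergeon equals $M_W$ almost everywhere. Almost surely, then, the two agree
at all pairs $(x_i,x_j)$ with $i\ne j$. We may therefore work with $M=M_W$, and
the results hold for every mergeon. Relabeling has the expected effect, as we
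also verify in Appendix~\ref{apx:details}.

\begin{claim}\label{claim:relabel}
If $\varphi$ is measure preserving, the clusters of $W^\varphi$ at level
$\lambda$ are the preimages under $\varphi$ of those of $W$. Hence
$M_{W^\varphi}=(M_W)^\varphi$ almost everywhere.
\end{claim}

\section{Notions of consistency}

A \emph{clustering} $\mathsf C$ of $[n]$ is a family of subsets, including $[n]$
itself, any two of which are nested or disjoint. Let $\mathsf C(i,j)$ be its
smallest member containing $i$ and $j$.

\begin{defn}[Merge distortion and consistency]
The \emph{merge distortion} of $\mathsf C$ on the sample $S$ is
\[
D(\mathsf C,S)=\max_{i\ne j}\Big[M(x_i,x_j)-
\min_{u\ne v\in\mathsf C(i,j)}M(x_u,x_v)\Big].
\]
A method which computes $\mathsf C$ from $A$ is a \emph{consistent} estimator of
the cluster tree if $D(\mathsf C,S)\to0$ in probability as $n\to\infty$.
\end{defn}

The bracket is nonnegative. As in the proofs of \cite{ebw}, the minimum runs
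over distinct nodes, since the values of a mergeon on the diagonal are
arbitrary.

\section{Consistent algorithms}

\begin{defn}[Piecewise Lipschitz]
A graphon $W$ is \emph{piecewise $c$-Lipschitz} if $[0,1]$ can be partitioned
into finitely many intervals of positive length, called \emph{blocks}, so that
\[
|W(x,y)-W(x',y')|\le c\,(|x-x'|+|y-y'|)
\]
whenever $x,x'$ share a block and $y,y'$ share a block. We write $b$ for the
length of the shortest block.
\end{defn}

Let $\hat P$ be a symmetric $n\times n$ matrix. Its \emph{single-linkage
clustering} consists of the connected components of the graphs on $[n]$ with
edge sets $\{kl:k\ne l,\ \hat P_{kl}\ge t\}$, for $t\in\mathbb R$. The first
theorem is Theorem~1 of \cite{ebw}, together with an explicit bound.

\begin{theorem}\label{thm:linkage}
Let $W$ be piecewise $c$-Lipschitz, and let $r$ be the length of the longest
subinterval of $[0,1]$ containing no sample point. For almost every sample with
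$r<b$, and for every symmetric $\hat P$, the single-linkage clustering
$\mathsf C$ of $\hat P$ satisfies
\[
D(\mathsf C,S)\le2\epsilon+2cr,
\qquad\text{where }\epsilon=\max_{i\ne j}|\hat P_{ij}-P_{ij}|.
\]
In particular, if $\hat P$ is any estimator for which $\epsilon\to0$ in
probability, then single linkage applied to $\hat P$ is a consistent estimator
of the cluster tree of $W$.
\end{theorem}

The algorithm of \cite{ebw} obtains $\hat P$ as follows. From now on
$\delta=\sqrt{(\log n)/n}$.

\begin{algo}[Clustering by neighborhood smoothing]\label{alg}
Fix $C\in(0,1)$ and put $h=C\delta$.
\begin{enumerate}
\item For distinct $i,i',j$, compute
\[
d_j(i,i')=\max_{k\notin\{i,i',j\}}
\Big|\frac1n\sum_{\ell\ne j}(A_{i\ell}-A_{i'\ell})A_{k\ell}\Big|.
\]
\item For $i\ne j$, let $q_{ij}$ be the $h$-quantile\footnote{That is, the
$\lceil h(n-2)\rceil$-th smallest value. Other rounding conventions shift this
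rank by a bounded amount, which does not affect the proof.} of the $n-2$ numbers
$d_j(i,i')$, and let $N_{ij}=\{i'\notin\{i,j\}:d_j(i,i')\le q_{ij}\}$.
\item Return the single-linkage clustering of the matrix
\[
\hat P_{ij}=\frac12\Big(\frac1{|N_{ij}|}\sum_{i'\in N_{ij}}A_{i'j}
+\frac1{|N_{ji}|}\sum_{j'\in N_{ji}}A_{ij'}\Big).
\]
\end{enumerate}
\end{algo}

The second theorem is Theorem~2 of \cite{ebw}, with the rate obtained in the
appendix of that paper. Implied constants depend only on $b$, $c$ and $C$.

\begin{theorem}\label{thm:smoothing}
Let $W$ be piecewise $c$-Lipschitz. With probability $1-O(1/n)$, the matrix
computed by Algorithm~\ref{alg} satisfies
\[
\max_{i\ne j}|\hat P_{ij}-P_{ij}|
=O\Big(\Big(\frac{\log n}{n}\Big)^{1/6}\Big).
\]
\end{theorem}

The two theorems are proved in Appendices~\ref{apx:linkage}
and~\ref{apx:smoothing}. Together they give the main result.

\begin{corollary}\label{cor}
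Algorithm~\ref{alg} consistently estimates the cluster tree of every piecewise
Lipschitz graphon.
\end{corollary}

By Claim~\ref{claim:relabel}, weakly isomorphic graphons give the same joint law
to $A$, $(P_{ij})_{i\ne j}$ and $(M(x_i,x_j))_{i\ne j}$, because the points
$\varphi(x_i)$ are again independent and uniform. Thus the consistency assertion
of Theorem~\ref{thm:linkage}, along with Theorem~\ref{thm:smoothing} and
Corollary~\ref{cor}, extends to graphons weakly isomorphic to a piecewise
Lipschitz one. This is our only use of Claim~\ref{claim:relabel}.

\section{Discussion}

The proofs show where regularity is needed. In Theorem~\ref{thm:linkage}, the
path argument uses only continuity of $W$ on each product of blocks, and the cut
argument uses only a modulus of continuity there. The theorem therefore holds
for piecewise uniformly continuous graphons, with that modulus in place of
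$2cr$.

In Theorem~\ref{thm:smoothing}, the exponent $1/6$ comes from one step: a
Lipschitz function whose squared $L^2$ norm is of order $\delta$ may have a
spike of height $\delta^{1/3}$. We have not determined whether
Algorithm~\ref{alg} can actually err by this much.

\appendix

\section{Technical details}\label{apx:details}

\subsection{Clusters}

\begin{proof}[Proof of Claim~\ref{claim:basic}]
Suppose that $X_0,X_1,\ldots\in\U_\lambda$ all meet $X_0$ in positive measure.
Then their union is in $\U_\lambda$. Indeed, a $\lambda'$-cut of the union with
$\lambda'<\lambda$ would leave each $X_m$ essentially on one side, necessarily
the side of $X_0$, and the other side would be null.

Two clusters which meet in positive measure are therefore both essentially equal
to their union, which gives (a). For (b), take supersets of the given set in
$\U_\lambda$ whose measures approach the supremum. Their union is in
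$\U_\lambda$ and attains the supremum, so it is a cluster.

For (c), let $Y,Y'$ be a $\lambda'$-cut of $I\cup J$ with $\lambda'<\lambda$,
labeled so that $\mu(Y\cap I)>0$. Then $Y'\cap J$ is null. Hence
$\mu(Y\cap J)>0$, and so $Y'\cap I$ is null too. This contradicts $\mu(Y')>0$.
\end{proof}

In \cite{ebw}, members of $\U_\lambda$ are grouped together when they have a
common superset in $\U_\lambda$, and a cluster is the essentially largest member
of a group. By (a) and (b), each group consists of the members essentially
contained in one maximal set, so this agrees with Definition~\ref{def:clusters}.

\subsection{Clusters under measure preserving transformations}

\begin{proof}[Proof of Claim~\ref{claim:relabel}]
For $Y\subset[0,1]$, the measure $E\mapsto\mu(Y\cap\varphi^{-1}E)$ is at most
$\mu$, so it has a density $g_Y$. Put $Y^*=\{g_Y>0\}$. Then $Y$ is essentially
contained in $\varphi^{-1}Y^*$, and a $t$-cut of $Y^*$ in $W$ pulls back to a
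$t$-cut of $Y$ in $W^\varphi$. By Claim~\ref{claim:basic}(b), every member of
$\U_\lambda(W^\varphi)$ thus lies essentially in $\varphi^{-1}K$ for some
cluster $K$ of $W$ at level $\lambda$. These preimages are essentially disjoint,
so it remains to show that they belong to $\U_\lambda(W^\varphi)$.

Suppose that $Y,Z$ is a $t$-cut of $\varphi^{-1}K$ with $t<\lambda$. The sets
$Y^*,Z^*$ have positive measure, and their union is essentially $K$, since
$g_Y+g_Z=1_K$ almost everywhere. Moreover
\[
\iint 1_{\{W\ge t\}}(x,y)\,g_Y(x)g_Z(y)\,dx\,dy
=\iint_{Y\times Z}1_{\{W^\varphi\ge t\}}=0,
\]
so $W<t$ almost everywhere on $Y^*\times Z^*$. Divide $Y^*\cap Z^*$ into two
parts of equal measure, and remove one from $Y^*$ and the other from $Z^*$. The
result is essentially a $t$-cut of $K$, a contradiction.
\end{proof}

\subsection{A remark on the definition of a mergeon}

The function \eqref{eq:mergeon} always exists, whereas the identity defining a
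mergeon may be impossible to satisfy at every level. For example, let
$W(x,y)=W(y,x)=y$ for $x<1/2\le y$, and let $W=0$ elsewhere. By
Claim~\ref{claim:basic}(c), $[0,1/2)\cup[\lambda,1]\in\U_\lambda$ for
$1/2<\lambda<1$, so a mergeon would equal $1$ almost everywhere on $[0,1/2)^2$.
Yet $\U_1$ is empty, because $W\le t$ on $[1/2,t]\times[0,1]$ for each $t<1$,
and $W=0$ on $[0,1/2)^2$. Working with $M_W$ lets the theorems cover such
graphons as well.

\section{Consistency of single linkage}\label{apx:linkage}

\subsection{Claims}

Let $\F$ be the algebra of subsets of $[0,1]$ generated by the blocks, the
intervals with rational endpoints, and the cluster representatives used in
\eqref{eq:mergeon}. This algebra is countable, so the union of its null members
is null. Almost surely, then, the sample points are distinct and
\begin{equation}\label{eq:generic}
\text{every member of $\F$ which contains a sample point has positive measure.}
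\end{equation}
Fix such a sample with $r<b$, and let $\hat P$ and $\epsilon$ be as in
Theorem~\ref{thm:linkage}. For $i\ne j$, let $Q_{ij}$ be the height at which
single linkage merges $i$ and $j$. This is the largest $t$ for which some path
from $i$ to $j$ has $\hat P_{kl}\ge t$ on each of its edges.

\begin{claim}\label{claim:sandwich}
For all $i\ne j$,
\[
Q_{ij}-\epsilon\;\le\;M(x_i,x_j)\;\le\;Q_{ij}+\epsilon+2cr.
\]
\end{claim}

\subsection{Proofs}

\begin{proof}[Proof of Claim~\ref{claim:sandwich}]
\emph{A path gives the lower bound.} Let $\lambda$ be rational with
$0\le\lambda<Q_{ij}-\epsilon$. Some path from $i$ to $j$ has
$W(x_k,x_l)>\lambda$ on each edge $kl$. For such an edge, continuity gives
intervals $I\ni x_k$ and $J\ni x_l$ in $\F$, each inside a block, with
$W>\lambda$ on $I\times J$. They have positive measure by \eqref{eq:generic}. By
Claim~\ref{claim:basic}(b,c), there is a cluster $K$ at level $\lambda$ for
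which $(I\cup J)\setminus K$ is null. Hence $x_k,x_l\in K$ by
\eqref{eq:generic}. By Claim~\ref{claim:basic}(a) and \eqref{eq:generic}, no
sample point lies in two clusters at level $\lambda$. So the whole path lies in
one cluster, and $M(x_i,x_j)\ge\lambda$. Since also $M\ge0$, the lower bound
follows.

\emph{A cut gives the upper bound.} Let $L$ consist of $i$ and all nodes
reachable from it along edges with $\hat P_{kl}>Q_{ij}$. Then $j\notin L$, and
$P_{kl}\le Q_{ij}+\epsilon$ whenever $k\in L$ and $l\notin L$.

Every block contains a sample point, since $r<b$. Divide each block at a
rational point between every two consecutive sample points in it. This
partitions $[0,1]$ into intervals $V_1,\dots,V_n\in\F$, where $V_k$ lies in one
block and its only sample point is $x_k$. Each point of $V_k$ is thus within $r$
of $x_k$. Putting $T=\bigcup_{k\in L}V_k$, we obtain
\[
W\le t:=Q_{ij}+\epsilon+2cr\quad\text{on }T\times([0,1]\setminus T).
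\]
Suppose that a cluster $K$ at a rational level $\lambda$ contains $x_i$ and
$x_j$. By \eqref{eq:generic}, both $K\cap T$ and $K\setminus T$ have positive
measure, so they form a $\lambda'$-cut of $K$ for every $\lambda'>t$. But $K$ is
connected at every level below $\lambda$. Hence $\lambda\le t$, and so
$M(x_i,x_j)\le t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linkage}]
The set $\mathsf C(i,j)$ is a component at threshold $Q_{ij}$, so any distinct
$u,v$ in it have $Q_{uv}\ge Q_{ij}$. By Claim~\ref{claim:sandwich},
\[
M(x_u,x_v)\ge Q_{uv}-\epsilon\ge Q_{ij}-\epsilon
\ge M(x_i,x_j)-2\epsilon-2cr,
\]
which is the stated bound. Finally, $r\to0$ in probability: if $r>2/m$, then the
sample misses one of $m$ equal subintervals of $[0,1]$, and this has probability
at most $m(1-1/m)^n$.
\end{proof}

\section{Neighborhood smoothing}\label{apx:smoothing}

\subsection{Claims}

Let $w_i=W(x_i,\cdot)$, and let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ denote the
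inner product and norm of $L^2[0,1]$. We assume throughout that $n$ is large in
terms of $b$, $c$ and $C$. The first claim collects the probabilistic estimates,
and the second is deterministic.

\begin{claim}\label{claim:events}
With probability $1-O(1/n)$, all of the following hold.
\begin{enumerate}
\item[(a)] Every interval $J\subset[0,1]$ contains at least $n(\mu(J)-3\delta)$
sample points.
\item[(b)] For all distinct $i,j,k$,
$\;\big|\frac1n\sum_{\ell\ne j}A_{i\ell}A_{k\ell}-\ip{w_i}{w_k}\big|\le3\delta$.
\item[(c)] For all $i\ne j$,
$\;\big|\frac1{|N_{ij}|}\sum_{i'\in N_{ij}}(A_{i'j}-P_{i'j})\big|
\le\delta^{1/3}$.
\end{enumerate}
\end{claim}

\begin{claim}\label{claim:neighbors}
If (a) and (b) hold, then $|P_{i'j}-P_{ij}|=O(\delta^{1/3})$ for all $i\ne j$
and all $i'\in N_{ij}$.
\end{claim}

\subsection{Proofs}

We use Hoeffding's inequality \cite{hoeffding}: an average of $m$ independent
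$[0,1]$-valued variables differs from its mean by more than $t$ with probability
at most $2e^{-2mt^2}$.

\begin{proof}[Proof of Claim~\ref{claim:events}]
(a) Except with probability $2/n$, the fraction of the sample in $(0,t]$ is
within $\delta$ of $t$ for every $t\in\{0,1/n,\dots,1\}$. Moving the endpoints
of $J$ inward to this grid loses length at most $2/n\le\delta$.

(b) Condition on $x_i$ and $x_k$ only. The $n-2$ products $A_{i\ell}A_{k\ell}$
with $\ell\notin\{i,k\}$ are then independent Bernoulli variables with mean
$\ip{w_i}{w_k}$. Their average is within $2\delta$ of this mean except with
probability $2e^{-8(n-2)\delta^2}\le2n^{-4}$. Take a union bound over $i,k$. For
any $j$, dropping the term $\ell=j$ and dividing by $n$ in place of $n-2$
changes the average by at most $3/n\le\delta$.

(c) Condition on $S$ and on all entries of $A$ outside row and column $j$. This
determines $N_{ij}$, which has at least $h(n-2)\ge Cn\delta/2$ elements, while
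the $A_{i'j}$ remain independent with means $P_{i'j}$. The bound for $(i,j)$
therefore fails with probability at most
$2\exp(-Cn\delta^{5/3})\le2\exp(-Cn^{1/6})$. Take a union bound over $i,j$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:neighbors}]
By (b), for all distinct $i,i',j$,
\begin{equation}\label{eq:distance}
\Big|\,d_j(i,i')-\max_{k\notin\{i,i',j\}}|\ip{w_i-w_{i'}}{w_k}|\,\Big|
\le6\delta.
\end{equation}
Say that $u$ is \emph{near} $i$ if $x_u$ and $x_i$ share a block and
$|x_u-x_i|\le5\delta$. In that case $|w_u-w_i|\le5c\delta$ everywhere. Since
$5\delta<b$, the point $x_i$ lies in an interval of length $5\delta$ inside its
block. So by (a), at least $2n\delta\ge hn+4$ nodes are near $i$. By
\eqref{eq:distance}, each such node $u\notin\{i,j\}$ has $d_j(i,u)=O(\delta)$.
Hence $q_{ij}=O(\delta)$.

Now let $i'\in N_{ij}$ and $f=w_i-w_{i'}$, so that $|f|\le1$. Choose $k$ near
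$i$ and $k'$ near $i'$, both outside $\{i,i',j\}$. Using \eqref{eq:distance}
again,
\[
\|f\|^2=\ip{f}{w_i}-\ip{f}{w_{i'}}
=\ip{f}{w_k}-\ip{f}{w_{k'}}+O(\delta)
\le2q_{ij}+O(\delta)=O(\delta).
\]
Finally, take an interval of length $s=\delta^{1/3}<b$ which contains $x_j$ and
lies inside its block. Somewhere on this interval $f^2\le\|f\|^2/s$, and $f$ is
$2c$-Lipschitz on it. Therefore
\[
|P_{ij}-P_{i'j}|=|f(x_j)|\le\frac{\|f\|}{\sqrt s}+2cs=O(\delta^{1/3}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smoothing}]
Work on the event of Claim~\ref{claim:events}. By (c) and
Claim~\ref{claim:neighbors}, each of the two averages defining $\hat P_{ij}$ is
within $O(\delta^{1/3})$ of $P_{ij}=P_{ji}$, simultaneously for all $i\ne j$.
Since $\delta^{1/3}=((\log n)/n)^{1/6}$, the theorem follows.
\end{proof}

\end{document}
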